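# A polynomial oracle bound for black-box piecewise convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized method for a function that is the pointwise minimum of $q$ convex functions, which can be neither evaluated separately nor identified. The initial level set is assumed bounded, and bounds on its radius, on $q$ and on the Lipschitz constants are assumed known. The method certifies approximate Goldstein stationarity after an expected number of oracle calls polynomial in the dimension, in $q$ and in the *logarithm* of the inverse relative accuracy. For piecewise affine functions with integer coefficients it yields an exact Clarke stationary point. A number of calls at least linear in $q$ is necessary, even in the plane.

**Keywords:** non-smooth optimization; non-convex optimization; bundle methods; oracle complexity; random walks

**AMS Subject Classifications:** 90C26; 90C60; 65K05

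## 1. Introduction

Consider the problem of minimizing over $\mathbb R^n$ a function of the form

$$f(x)=\min_{1\le i\le q}f_i(x),\tag{1.1}$$

where the *pieces* $f_i$ are convex and possibly non-smooth. An oracle returns $f(x)$ and one Clarke subgradient of $f$ at $x$. It gives no access to the pieces and does not say which of them is active. Every Lipschitz function that is convex on each of $q$ convex sets covering $\mathbb R^n$ has the form (1.1). In particular, so does every continuous piecewise affine function with $q$ convex cells.

We look for a point $y$ satisfying the usual stopping test of non-convex bundle methods,

$$\|g^*\|\le\delta\quad\text{for some }g^*\in\partial^G_\epsilon f(y)\triangleq\operatorname{conv}\{\partial f(x)\mid\|x-y\|\le\epsilon\}.\tag{1.2}$$

For $q=1$, cutting planes and random walks minimize $f$ with an effort polynomial in $n$ and in the number of accurate digits [1–3]. Non-convex bundle methods try to retain the benefits of cutting planes when convexity fails. Fuduli, Gaudioso and Nurminski [4], following [5], separate the stored points with convex behaviour from those with concave behaviour, and prove finite termination at (1.2). Their proof rests on a fixed decrease at each change of centre. The number of steps allowed by such an argument is exponential in the number of digits.

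The known complexity bounds for general classes share this feature. For Lipschitz functions, order $\epsilon^{-1}\delta^{-3}$ calls suffice with randomization [6,7], and a lower bound of this order is given in [8]. Deterministic methods can need exponentially many calls [9,10], while bounds polynomial in $1/\epsilon$ and $1/\delta$ hold for differences of convex functions [11]. Polylogarithmic dependence on the accuracy is known locally, under regularity and growth assumptions [12].

We prove that the polynomial complexity of the convex case persists globally for (1.1). Suppose that the initial level set has radius at most $R$ and that the pieces are $L$-Lipschitz on the ball of twice that radius. Then (1.2) can be certified with an expected number of calls

$$O\!\left(q^4n^{11}\log^4\frac{nqLR}{\epsilon\delta}\right)$$

(Theorem 5.3). No smoothness, growth or non-degeneracy condition is needed. To our knowledge, no bound polynomial in $n$, $q$ and the number of digits was previously available. The exponents are large, and we make no claim of practical efficiency. Note also that $q$ may be exponential in the length of a formula for $f$.

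The method moves at random inside a level set, by small contractions towards stored points and by their inverses. The stored points are split according to the convex pieces *only in the analysis*.

Several ingredients are borrowed. The moves are a variant of the stretch move of Goodman and Weare [13]. The use of entropy to study a chain that need not mix is the principle of the locally stationary distributions of Liu et al. [14]. We also use path comparison as in [15] and the enlargement of an inscribed simplex as in [16]. Random walks on a union of unknown sets appear, in a Boolean learning problem, in Alman et al. [17]. The new point is that one walk can adapt to the shapes of arbitrarily ill-conditioned pieces without telling the pieces apart.

Section 2 introduces the walk, and Section 3 the algorithm. Section 4 bounds the number of main iterations. Section 5 implements the stopping test and derives the main result. Section 6 gives lower bounds.

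We write $B(x,r)$ for a closed Euclidean ball and $e_1,\dots,e_n$ for the unit vectors. Computations are in exact real arithmetic.

## 2. The basic approach

Given a starting point $x_0$, we assume that numbers $q$, $R$ and $L$ are known such that:

**A1** $f$ has the form (1.1), with $f_i:\mathbb R^n\to\mathbb R$ convex;

**A2** the set $\mathcal F_0=\{x\mid f(x)\le f(x_0)\}$ lies in $B(x_0,R)$, and each $f_i$ is $L$-Lipschitz on $B(x_0,2R)$.

Piece $i$ is *active* at $x$ if $f_i(x)=f(x)$. We put $f_i^*\triangleq\inf f_i$.

*Remark 2.1* Let $f$ be $L$-Lipschitz on $\mathbb R^n$ and equal to the minimum of $q$ proper convex functions $\phi_i$, which may take the value $+\infty$. The functions

$$f_i(x)=\inf_w\{\phi_i(w)+L\|x-w\|\}$$

are convex and $L$-Lipschitz, and $f\le f_i\le\phi_i$. Hence A1 holds. If $f$ is convex on each of $q$ convex sets covering $\mathbb R^n$, take $\phi_i=f$ on the $i$th set and $\phi_i=+\infty$ elsewhere.

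Suppose that $f$ is differentiable at $x$ and that one piece is active at both $x$ and $y$. Then the linearization error $f(y)-f(x)-\nabla f(x)^T(y-x)$ is non-negative. The converse is false. Thus a cut that passes the sign test of [4] may come from another piece, and may remove the minimizer of the piece active at $y$.

For this reason our bundle $P$ is a list of points only. With each $p\in P$ we associate the map

$$S_p(x)\triangleq(1-\gamma)x+\gamma p,\qquad\gamma\triangleq\frac1{9n^2}.$$

Its Jacobian is $J\triangleq(1-\gamma)^n\ge8/9$, and it maps every convex set containing $p$ into itself. Two such maps produce a translation:

$$S_{p'}^{-1}S_p(x)=x+\bar\gamma(p-p'),\qquad\bar\gamma\triangleq\frac\gamma{1-\gamma}.\tag{2.1}$$

Given an integer $N$ and a compact set $U$ containing a ball $B(y,r)$, we use the following procedure.

**WALK$(U,P)$.** Draw $x$ uniformly from $B(y,r)$ and $s$ uniformly from $\{0,\dots,N-1\}$. Perform the following steps $s$ times, then return $x$.

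- (a) Draw $p$ uniformly from $P$.
- (b) Propose $S_p(x)$ with probability $J/4$, propose $S_p^{-1}(x)$ with probability $1/4$, and otherwise propose $x$.
- (c) Replace $x$ by the proposal if the proposal lies in $U$.

Unlike a wrong cut, a bundle point from a wrong piece removes nothing from the search region.

## 3. The algorithm

As in [4], a 'main iteration' consists of the work done at one stability centre $y\in\mathcal F_0$. The parameters are:

- an accuracy $\eta\in(0,LR]$ and a probability $\beta\in(0,1/2]$;
- the least positive integer $M$ with $M\ge20qn\beta^{-1}\log_2(144nMLR/\eta)$;
- the radius $r=\eta/(36nML)$ and the number $\ell=\log_2(4R/r)$;
- the walk length $N=\lceil4\cdot10^5qn^8M\ell/\beta\rceil$.

These choices give

$$M\ge20qn\ell/\beta,\qquad MLr=\frac\eta{36n},\qquad(M+1)r\le R,\qquad\ell\ge7.\tag{3.1}$$

By the minimality of $M$, we also have $M=O(qn\ell/\beta)$ and $\ell=O(\log(nqLR/(\beta\eta)))$.

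A *local test* is any procedure which, at a point $y\in\mathcal F_0$, either accepts $y$ or returns a point of value at most $f(y)-\eta$. A test for (1.2) is constructed in Section 5.

**ALGORITHMIC SCHEME**

1. Set $y:=x_0$.
2. Perform a main iteration at $y$, obtaining $y^+$.
3. Apply the local test at $y^+$. If it accepts, STOP. Otherwise let $y$ be the returned point and go to 2.

**ALGORITHM 3.1 (Main iteration)**

1. Set $P:=(y)$.
2. For $k=1,\dots,M$:
   - (a) Put $U_k:=\{x\in B(x_0,R+kr)\mid f(x)\le f(y)+kLr\}$.
   - (b) Compute the *trial point* $z_k:=\mathrm{WALK}(U_k,P)$.
   - (c) Append $z_k,\ z_k+re_1,\dots,z_k+re_n$ to $P$.
3. Return a point $y^+$ of least value among $y,z_1,\dots,z_M$.

By A2 and (3.1), $B(y,r)\subseteq U_k\subseteq B(x_0,2R)$. Every walk uses at most $2nM$ bundle points. A main iteration needs $O(MN)=O(q^3n^{10}\ell^3/\beta^3)$ function values and no subgradients.

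## 4. Convergence

Throughout this section A1 and A2 hold. The sets $U_k$ may be disconnected or have very narrow passages, so the walk need not approach the uniform distribution. Its density is nevertheless almost invariant under each feasible move.

**LEMMA 4.1** *Let $U$ be compact, with $B(y,r)\subseteq U\subseteq B(x_0,2R)$. The output of* WALK$(U,P)$ *has a density $h$ on $U$ satisfying*

$$\mathcal E(h)\triangleq\sum_{p\in P}\int_{U\cap S_p^{-1}(U)}\Big(\sqrt{h(x)}-\sqrt{h(S_px)}\Big)^2dx\le\frac{4|P|n\ell}N.$$

*Proof* The map $S_p$ multiplies volumes by $J$, and it is proposed $J$ times as often as its inverse. Hence the walk is reversible with respect to Lebesgue measure on $U$. Let $h_s$ be its density after $s$ steps, and let $X'$ be the result of one step from $x$. Then $h_{s+1}(x)=\mathbb E\,h_s(X')$. In particular, all $h_s$ are bounded.

Fix $x$ and put $b=h_{s+1}(x)$. The inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives

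$$\mathbb E[h_s(X')\ln h_s(X')]-b\ln b\ge\mathbb E\big(\sqrt{h_s(X')}-\sqrt b\big)^2,$$

the case $b=0$ being trivial.

We may generate $X'$ by tossing a fair coin and either staying at $x$ or taking a step $X''$ with the doubled probabilities $J/2$ and $1/2$. Since $u^2+v^2\ge(u-v)^2/2$, the right-hand side above is at least

$$\tfrac14\,\mathbb E\big(\sqrt{h_s(x)}-\sqrt{h_s(X'')}\big)^2.$$

Integrate over $U$, use the invariance of Lebesgue measure, and change variables in the terms containing $S_p^{-1}$. This gives

$$\int_Uh_s\ln h_s-\int_Uh_{s+1}\ln h_{s+1}\ge\frac J{4|P|}\,\mathcal E(h_s).$$

We have $\int h_0\ln h_0=-\ln\operatorname{vol}B(y,r)$, and $\int h_N\ln h_N\ge-\ln\operatorname{vol}U$ by Jensen's inequality. Therefore

$$\sum_{s<N}\mathcal E(h_s)\le\frac{4|P|}J\,n\ln\frac{2R}r\le4|P|n\ell.$$

Finally, $h=N^{-1}\sum_{s<N}h_s$, and $\mathcal E$ is convex because $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex. □

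A *frame* is a tuple $p_0,\dots,p_n$ of affinely independent bundle points. It defines coordinates $b_j(x)$ by

$$x=p_0+\sum_{j=1}^nb_j(x)(p_j-p_0).$$

For a compact convex set $K$ containing the frame and a point $x^*\in K$, put

$$W\triangleq\{x\in K\mid|b_j(x)|\le2,\ j=1,\dots,n\},\qquad G\triangleq(K\setminus W)\cup\Big[\big(1-\tfrac1{9n}\big)K+\tfrac1{9n}x^*\Big].\tag{4.1}$$

A point of $G$ is either far from the frame or appreciably displaced towards $x^*$. The next lemma shows that a short sequence of feasible moves carries all of $W$ into $G$, whatever the shape of $K$.

**LEMMA 4.2** *There are affine maps $F_0=\mathrm{id},F_1,\dots,F_\kappa$, with $\kappa\le75n^3$, such that:*

1. *each $F_{a+1}$ equals $S_pF_a$ or $S_p^{-1}F_a$ for some point $p$ of the frame;*
2. *each $F_a$ maps $K$ into $K$ and has Jacobian at least $1/2$;*
3. *$F_\kappa(W)\subseteq G$.*

*Proof* First apply each of $S_{p_1},\dots,S_{p_n}$ three times. All these moves preserve $K$, and their composition has the form

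$$x\mapsto(1-2\lambda)x+\sum_{j=1}^nw_jp_j,\qquad2\lambda=\sum_jw_j=1-(1-\gamma)^{3n}.$$

Since $(1-\gamma)^{3n}\ge2/3$, we have $w_j\ge3\gamma(1-\gamma)^{3n-1}\ge2\bar\gamma$. Hence $\lambda\ge1/(9n)$. The point $c=\sum_jw_jp_j/(2\lambda)$ lies in $K$ and satisfies

$$b_j(c)\ge\bar\gamma/\lambda,\qquad\sum_jb_j(c)=1.\tag{4.2}$$

For $k\in\mathbb Z^n$ define

$$\Phi_k(x)=(1-2\lambda)x+2\lambda c+\bar\gamma\sum_jk_j(p_j-p_0).$$

Let $\alpha\in\mathbb R^n$ have components $\alpha_j=\lambda(b_j(x^*)-b_j(c))/\bar\gamma$. Call $k$ *admissible* if the cube $k+[0,1]^n$ meets the segment $[0,\alpha]$. In that case $k=s\alpha-\theta$ with $s\in[0,1]$ and $\theta\in[0,1]^n$, so that

$$\Phi_k(x)=(1-2\lambda)x+\lambda\big[(1-s)c+sx^*\big]+\lambda\Big[c-\frac{\bar\gamma}\lambda\sum_j\theta_j(p_j-p_0)\Big].\tag{4.3}$$

By (4.2), the last bracket has non-negative coordinates whose sum is at most one. It therefore lies in the convex hull of the frame. Thus $\Phi_k(K)\subseteq K$ for every admissible $k$.

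Start at $k=0$ and follow the segment through admissible cubes, changing one component by one unit at a time. Each component changes monotonically. Stop as soon as the cube contains $\alpha$ or some $|k_j|$ equals $36n^2$. This takes at most $36n^3$ changes.

By (2.1), each change consists of a contraction $S_p$, which preserves $K$, followed by an inverse move that produces the next $\Phi_k$. The total number of moves is at most $3n+72n^3\le75n^3$. All Jacobians are at least $(1-\gamma)^{n(3n+1)}\ge5/9$. This proves 1 and 2.

If the last cube contains $\alpha$, then (4.3) holds with $s=1$, and

$$\Phi_k(K)\subseteq(1-\lambda)K+\lambda x^*\subseteq G.$$

Otherwise $\bar\gamma|k_j|>4$ for some $j$. For $x\in W$ we have $|b_j(\Phi_0(x))|\le2$, hence $|b_j(\Phi_k(x))|>2$. So $\Phi_k(W)\subseteq K\setminus W\subseteq G$. □

**LEMMA 4.3** *If $K\subseteq U$ and $\nu$ is a probability measure with density $h$ on $U$, then*

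$$\nu(K)\le5\nu(G)+22500\,n^6\,\mathcal E(h).$$

*Proof* Put $u=\sqrt h$. Of two consecutive maps in Lemma 4.2, one is some $F$ and the other is $S_pF$. Both send $W$ into $U$. The substitution $x'=F(x)$ gives

$$\|u\circ F_{a+1}-u\circ F_a\|^2_{L^2(W)}\le2\mathcal E(h).$$

Likewise $\|u\circ F_\kappa\|^2_{L^2(W)}\le2\nu(G)$. By the triangle inequality,

$$\sqrt{\nu(W)}\le\sqrt{2\nu(G)}+75n^3\sqrt{2\mathcal E(h)}.$$

Thus $\nu(W)\le4\nu(G)+22500n^6\mathcal E(h)$. It remains to add $\nu(K\setminus W)\le\nu(G)$. □

We now split the bundle. In a main iteration with centre $y$, call piece $i$ *unfinished* if $f(y)-f_i^*>\eta/2$. Call the iteration *long* if

$$f(z_k)-f_i^*\le\Big(1-\frac1{18n}\Big)\big(f(y)-f_i^*\big)\tag{4.4}$$

for some $k$ and some unfinished $i$. The algorithm checks neither condition.

**LEMMA 4.4** *Fix the centre, and let $z$ be drawn uniformly from $z_1,\dots,z_M$. The probability that the iteration is not long and that some unfinished piece is active at $z$ is at most $\beta$.*

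*Proof* Each unfinished $f_i$ has a minimizer $x_i^*\in\mathcal F_0$. Define the compact convex sets

$$K_{ik}=\{x\in B(x_0,R+kr)\mid f_i(x)\le f(y)+kLr\}\subseteq U_k.$$

They contain $x_i^*$, and $K_{ik}+B(0,r)\subseteq K_{i,k+1}$.

For every unfinished $i$ we maintain a frame by two rules.

- The first time that $z_k\in K_{ik}$, create the frame $z_k,z_k+re_1,\dots,z_k+re_n$.
- Later, whenever $z_k\in K_{ik}$ and $|b_j(z_k)|>2$ for some $j$, replace one such $p_j$ by $z_k$.

A point may serve in several frames. Before walk $k$, the frame of $i$, if it exists, lies in $P\cap K_{ik}$.

The quantity $|\det(p_1-p_0,\dots,p_n-p_0)|$ starts at $r^n$, more than doubles at each replacement, and never exceeds $(4R)^n$. Each frame therefore undergoes at most $n\ell$ replacements.

If $i$ has no frame before walk $k$, put $G_{ik}=K_{ik}$. Otherwise let $G_{ik}$ be the set $G$ in (4.1) for its frame, with $K=K_{ik}$ and $x^*=x_i^*$.

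Suppose that $z_k\in G_{ik}$, but the frame of $i$ is neither created nor changed. Convexity and (3.1) then give

$$f(z_k)-f_i^*\le\Big(1-\frac1{9n}\Big)\big(f(y)-f_i^*\big)+\frac\eta{36n},$$

which implies (4.4).

Let $T$ be the first $k$ for which (4.4) holds for some unfinished piece, with $T=M$ if there is none. Let $X_k$ count the unfinished $i$ with $z_k\in G_{ik}$. We have shown that

$$\sum_{k\le T}X_k\le q(n\ell+2)\le2qn\ell.\tag{4.5}$$

Let $Y_k$ be the indicator that some unfinished piece $i$ is active at $z_k$. For such a piece, $z_k\in K_{ik}$. Conditionally on the history before walk $k$, Lemma 4.1 gives $\mathcal E(h)\le8n^2M\ell/N$. Apply Lemma 4.3 to each piece with a frame, and use $G_{ik}=K_{ik}$ for the others. Summing, we obtain

$$\mathbb E[Y_k\mid\text{history}]\le5\,\mathbb E[X_k\mid\text{history}]+\frac{180000\,qn^8M\ell}N\le5\,\mathbb E[X_k\mid\text{history}]+\frac\beta2.$$

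The event $k\le T$ is determined by this history, and $T=M$ when the iteration is not long. By (4.5) and (3.1), the required probability is at most

$$\frac1M\,\mathbb E\sum_{k\le T}Y_k\le\frac{10qn\ell}M+\frac\beta2\le\beta.\qquad\square$$

**LEMMA 4.5** *Consider a sequence of main iterations in which each new centre has value at most that of the preceding $y^+$. At most $18qn\ell$ of them are long.*

*Proof* For each $i$, the gap $f(y)-f_i^*$ is initially at most $LR$ and never increases. Whenever (4.4) holds with $i$ unfinished, this gap exceeds $\eta/2$ and is reduced by at least the fraction $1/(18n)$. This can happen at most $1+18n\ln(2LR/\eta)\le18n\ell$ times. □

The first consequence needs only function values.

**THEOREM 4.6** *Assume A1 and A2. Starting at $x_0$, perform $\lceil18qn\ell/\beta\rceil$ main iterations, each followed by $y:=y^+$. Draw $z$ uniformly from all their trial points. Then $f(z)\le f(x_0)+\eta$ and, with probability at least $1-2\beta$,*

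$$f_i(z)\le\inf_{\mathbb R^n}f_i+\eta\quad\text{for every piece }i\text{ active at }z.$$

*The number of function values used is $O(q^4n^{11}\ell^4/\beta^4)$.*

*Proof* Let $y$ be the centre of the iteration that produced $z$. Then $f(z)\le f(y)+\eta/36$. By Lemma 4.5, this iteration is long with probability at most $\beta$. By Lemma 4.4, outside a further event of probability at most $\beta$, every piece active at $z$ has $f_i^*\ge f(y)-\eta/2$. □

The usual sufficient decrease argument bounds the number of local tests by $1+LR/\eta$. Inserting the main iterations makes the dependence on $LR/\eta$ logarithmic.

**THEOREM 4.7** *Assume A1 and A2, and take $\beta=1/2$. For every local test, the algorithmic scheme stops at an accepted point of $\mathcal F_0$. The expected number of main iterations, and hence of local tests, is at most $38qn\ell$.*

*Proof* Termination is certain, since successive centres decrease $f$ by at least $\eta$.

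Call an iteration *productive* if it is long, or if no unfinished piece is active at one of its trial points. By Lemma 4.4, each iteration is productive with conditional probability at least $1/2$.

In the second case, a piece $i$ active at that trial point satisfies

$$f(y)-\eta/2\le f_i^*\le f(y)+\eta/36.$$

These intervals are disjoint for different centres, so the second case occurs at most $q$ times. By Lemma 4.5, at most $18qn\ell+q$ iterations are productive. The expected number of iterations is at most twice this number. □

## 5. Computing the search direction

We construct a deterministic local test for (1.2). Assume A1 and A2, and let

$$0<\epsilon\le R/2,\qquad0<\delta\le L,\qquad\eta=\epsilon\delta/4,\qquad y\in\mathcal F_0.$$

We use the standard inclusion [18, Proposition 2.3.12, applied to $-f$]

$$\partial f(x)\subseteq\operatorname{conv}\bigcup_{i\text{ active at }x}\partial f_i(x).\tag{5.1}$$

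The first lemma is a quantitative counterpart, for our class, of the line search in step 5(c) of [4].

**LEMMA 5.1** *Suppose that $\|d\|\le\epsilon$ and $f(y+d)>f(y)-\eta$. With $O(q\log(8qL/\delta))$ calls, one finds $x\in[y,y+d]$ and $g\in\partial f(x)$ such that $g^Td>-2\eta$.*

*Proof* The function $\phi(s)=f(y+sd)-f(y)+2\eta s$ is $2L\epsilon$-Lipschitz on $[0,1]$, with $\phi(0)=0$ and $\phi(1)>\eta$.

Put $s_0=0$. For $j=1,\dots,q$, bisect $[s_{j-1},1]$, keeping $\phi\le j\eta/q$ at the left endpoint and $\phi>j\eta/q$ at the right one. Once the length is below $\delta/(8qL)$, let $s_j$ be the left endpoint. Then

$$(j-1)\eta/q<\phi(s_j)\le j\eta/q.$$

Both $s_j$ and $\phi(s_j)$ are therefore strictly increasing.

Obtain a subgradient $g_j$ at each $y+s_jd$, $j=0,\dots,q$. By (5.1), some piece active there has a subgradient $\xi_j$ with $\xi_j^Td\le g_j^Td$. Two indices $a<b$ are assigned the same piece. Its convexity yields

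$$g_b^Td\ge\xi_b^Td\ge\frac{f(y+s_bd)-f(y+s_ad)}{s_b-s_a}>-2\eta.$$

It suffices to inspect the $q+1$ subgradients. □

The next lemma uses cutting planes in the space of directions, an idea of Davis et al. [7].

**LEMMA 5.2** *With $O(qn^2\log^2(8qL/\delta))$ calls, one finds either a point of value at most $f(y)-\eta$, or subgradients at points of $B(y,\epsilon)$ whose convex hull contains a vector of norm at most $\delta$.*

*Proof* Run the central-cut ellipsoid method from $B(0,\epsilon)$. Each cut multiplies the volume by at most $e^{-1/(2n+2)}$ [2]. At the current centre $d$, proceed as follows.

- If $\|d\|>\epsilon$, keep the half-space $d^Td'\le d^Td$.
- Otherwise, if $f(y+d)\le f(y)-\eta$, return $y+d$.
- Otherwise, store the subgradient $g$ of Lemma 5.1. Stop if $g=0$; if not, keep the half-space $g^Td'\le g^Td$.

Suppose that $\lfloor2n(n+1)\ln(4L/\delta)\rfloor+1$ cuts have been made, and that the convex hull of the stored subgradients misses $B(0,\delta)$. Then some unit vector $v$ has $g^Tv<-\delta$ for all stored $g$.

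The ball with centre $3\epsilon v/4$ and radius $\epsilon\delta/(4L)$ lies in $B(0,\epsilon)$. Its points $d'$ satisfy $g^Td'<-\epsilon\delta/2=-2\eta$ for all stored $g$. It has therefore survived every cut, contradicting the volume bound. □

As in [4], the vector $g^*$ can then be obtained by a minimum norm computation, which needs no further oracle calls.

**THEOREM 5.3** *Assume A1 and A2, and let $0<\epsilon\le R/2$ and $0<\delta\le L$. Take $\eta=\epsilon\delta/4$, $\beta=1/2$ and the local test of Lemma 5.2. The algorithmic scheme returns $y\in\mathcal F_0$ and subgradients certifying (1.2). The expected number of oracle calls is*

$$O\!\left(q^4n^{11}\log^4\frac{nqLR}{\epsilon\delta}\right).$$

*Proof* One main iteration and one local test together cost $O(q^3n^{10}\ell^3)$ calls. Apply Theorem 4.7. □

Exponentially small tolerances are now affordable, which permits rounding to an exact solution.

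**COROLLARY 5.4** *Assume A1 and A2 with $L,R\ge1$. Suppose that at every point $f$ agrees with one of finitely many unknown affine functions, whose coefficients are integers bounded in absolute value by a known integer $A\ge1$. A rational point $\bar x$ with $0\in\partial f(\bar x)$ can be found with an expected number of calls polynomial in $n$, $q$ and $\log(2ALR)$.*

*Proof* The hyperplanes on which two of these affine functions agree divide $\mathbb R^n$ into closed full-dimensional cells, on each of which $f$ is affine. The set $\partial f(x)$ is the convex hull of the gradients on the cells containing $x$. Each cell is defined by integer inequalities $u^Tx\le v$ with $\|u\|_1\le2nA$.

Put $\tau=1/(8nA)$ and $\bar Q=2^{n(n+1)/4}\tau^{-n}$. Apply Theorem 5.3 with $\epsilon=\tau/\bar Q$ and $\delta=(2nA)^{-n}$, and round its output $y$ to a rational $y'\in B(y,\epsilon)$. Simultaneous approximation [19, Proposition 1.39] finds, in polynomial time, $p\in\mathbb Z^n$ and an integer $1\le Q\le\bar Q$ with $\|p-Qy'\|_\infty\le\tau$. Set $\bar x=p/Q$.

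If a cell contains a point $x\in B(y,\epsilon)$, then $\|p-Qx\|_\infty\le3\tau$. For each inequality of that cell, the integer $u^Tp-Qv$ is at most $3/4$, hence at most zero. So the cell contains $\bar x$, and $\partial^G_\epsilon f(y)\subseteq\partial f(\bar x)$.

Suppose that $0\notin\partial f(\bar x)$. The shortest vector of this polytope is then the projection of the origin onto the affine hull of linearly independent integer gradients $a_1,\dots,a_k$. Its norm is the volume spanned by $a_1,\dots,a_k$ divided by the volume spanned by $a_2-a_1,\dots,a_k-a_1$. This ratio is at least $(2nA)^{1-n}>\delta$, contradicting (1.2). □

The pieces may also be weakly convex.

**COROLLARY 5.5** *Let $f=\min_{i\le q}f_i$ be bounded below, where each $f_i$ is $L$-Lipschitz on $\mathbb R^n$ and $f_i+\frac\rho2\|\cdot\|^2$ is convex. Suppose that $q$, $L$ and $\rho>0$ are known. If $0<\delta\le L$ and $0<\epsilon\le\delta/(4\rho)$, then (1.2) can be certified with an expected number of calls*

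$$O\!\left(\Big(1+\frac{\rho\,(f(x_0)-\inf f)}{\delta^2}\Big)\,q^4n^{11}\log^4\frac{nqL^2}{\rho\epsilon\delta}\right).$$

*Proof* At the current point $y$, the function $F=f+\frac\rho2\|\cdot-y\|^2$ satisfies A1 and A2, with starting point $y$, radius $2L/\rho$ and Lipschitz constant $5L$. Apply Theorem 5.3 to $F$ with tolerances $\epsilon$ and $\delta/2$. This gives $z$ with $F(z)\le f(y)$.

If $\|z-y\|\le\delta/(4\rho)$, corresponding subgradients of $F$ and $f$ differ by at most $\delta/2$ on $B(z,\epsilon)$, so $z$ satisfies (1.2). Otherwise $f(z)\le f(y)-\delta^2/(32\rho)$, and we repeat from $z$. □

## 6. Lower bounds

In this section the oracle returns the value and the shortest Clarke subgradient. We first show that the number of pieces, unlike the accuracy, cannot enter only through its logarithm. The example is a hidden valley, in the tradition of [20].

**PROPOSITION 6.1** *For each $q\ge9$ there is a random function on $\mathbb R^2$ satisfying A1 and A2, and there are tolerances $\epsilon,\delta$, with $L,R,1/\epsilon,1/\delta$ polynomially bounded in $q$, such that the following holds. Every randomized method making at most $q/3-2$ calls returns a point satisfying (1.2) with probability at most $1/12$.*

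*Proof* Put $m=q-3$, $C=4096m^3$ and $\omega=1/(32m)$. Let $v_0=0$, and let $v_1,\dots,v_m$ be independent and uniform on $[-1/4,1/4]$. Let $\pi$ interpolate the values $\pi(k)=v_k$ linearly and be constant on each side of $[0,m]$. Writing $e=x-\pi(t)$, define

$$f=\min\{H,V\},\qquad H(t,x)=|t|+|x|,\qquad V(t,x)=|t-m|-m-1+Ce^2.$$

We have $1-Ce^2\le H-V\le2m+5/4+|e|-Ce^2$. Hence only $V$ is active when $|e|<C^{-1/2}$, and only $H$ when $|e|\ge\omega$. In particular, $f$ is $O(C)$-Lipschitz.

The function $V$ is convex on each of the $m+2$ strips and half-planes where $\pi$ is affine. By Remark 2.1, A1 and A2 hold with $x_0=(0,0)$, $R=3m$ and $L=O(C)$.

Take $\epsilon=1/(16C)$ and $\delta=1/8$. Within distance $\epsilon$ of a point, $e$ changes by at most $1/(8C)$. The subgradients of $V$ have the form $(\sigma-2Cew,\,2Ce)$, where $|w|\le1/2$ and $\sigma$ is a subgradient of $|t-m|$. In each case below, every $g\in\partial^G_\epsilon f(t,x)$ has $g^TD\ge1/4$.

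| Condition at $(t,x)$ | Possibly active nearby | $D$ |
|---|---|---|
| $\lvert e\rvert\le\frac1{4C}$, $\lvert t-m\rvert>\epsilon$ | $V$ | $(\operatorname{sign}(t-m),0)$ |
| $\frac1{4C}<\lvert e\rvert\le\frac1{2\sqrt C}$ | $V$ | $(0,\operatorname{sign}e)$ |
| $\lvert e\rvert>\frac1{2\sqrt C}$, $t\le\epsilon$ | $H,V$ | $(0,\operatorname{sign}e)$ |
| $\lvert e\rvert>\frac1{2\sqrt C}$, $t>\epsilon$ | $H,V$ | $(1,\frac34\operatorname{sign}e)$ |

In the third case, $|\pi|\le\epsilon$ nearby, so $x$ has the sign of $e$. In the fourth, $H$ contributes at least $1/4$ and $V$ at least $-1+\sqrt C/8$. Since $\|D\|\le5/4$, condition (1.2) forces $|t-m|\le\epsilon$ and $|e|<\omega$.

Fix the method's random choices, and count its output as a last query. Say that query $j\le m/3$ *jumps* if $t>3j-1$ and $|e|<\omega$. A correct output jumps.

Consider a simulated run in which query $j$ is answered from $H$ whenever $t>3j-1$, and from $f$ otherwise. It agrees with the true run up to the first jump. Its $j$th query depends only on $v_0,\dots,v_{3j-3}$. If $t>3j-1$, then $\pi(t)$ is a convex combination of at most two later variables, so its conditional density is at most $4$. Each query thus jumps with probability at most $8\omega$, and the total probability is at most $(m/3)\cdot8\omega=1/12$. □

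*Remark 6.2* Theorem 5.3 cannot be strengthened to proximity to a local minimizer, even for $n=q=2$. For a uniformly random unit vector $v$ and large $C$, take

$$f(x)=\min\{\|x\|,\ C(\|x\|-v^Tx)+\|x-v\|-1\}.$$

A local minimizer of $f$ minimizes every active piece, so $v$ is the only one. At $x\ne0$, the second piece is active only if $1-\cos\angle(x,v)\le2/C$. At the origin the oracle returns zero value and zero subgradient. Coming within distance $1/2$ of $v$ with probability $1/2$ therefore requires $\Omega(\sqrt C)$ calls, although A2 holds at $x_0=0$ with $R=2$ and $L=2C+1$.

We leave open the correct exponent of $q$, and whether a deterministic method can attain a bound polynomial in $n$, $q$ and the number of digits.
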